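# SMOOTH BACKFITTING WITHOUT CONCAVITY OR IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

In generalized additive models, maximizing a smoothed quasilikelihood estimates each component as well as an oracle that knows the others. This paper proves the corresponding statement for an arbitrary analytic function of $d$ unknown curves and an unknown parameter. The only structural requirement is that each one-dimensional oracle problem be regular. The likelihood need not be concave or differentiable, and the joint model may be unidentified or singular. Uniformly on the unit cube, the error of the fitted function is the sum of $d$ oracle errors up to $o_p(n^{-2/5})$. For smooth likelihoods, the same holds for every bounded, consistent solution of the backfitting equations. The results cover every twice continuously differentiable regression function of known finite tensor rank, with no condition on its factors. A finite-sample risk bound is also obtained for arbitrary designs.

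**1. Introduction.** Let $f$ describe the conditional law of a response $Y$ given $\mathbf X\in[0,1]^d$, for example through a transformed mean or a quantile. This paper concerns the *structured models*

$$
f(\mathbf x)=G(\mathbf x,\theta,\eta_1(x_1),\ldots,\eta_d(x_d)),\tag{1}
$$

where $G$ is known, $\theta$ is an unknown vector and the $\eta_j$ are unknown vector-valued curves. Taking $G$ to be a sum gives the generalized additive model, which Stone [15] showed to admit the univariate rate of convergence. Other choices give varying coefficient models, models with a parametric link, and the low-rank model

$$
f(\mathbf x)=\sum_{l=1}^r\prod_{j=1}^d\eta_{jl}(x_j).\tag{2}
$$

Smooth backfitting was introduced for additive regression by Mammen, Linton and Nielsen [13]. Mammen and Nielsen [14] put it forward as an estimation principle for general structured models. Yu, Park and Mammen [19] proved that the local linear maximizer of a smoothed quasilikelihood has the oracle bias and variance in generalized additive models. They also observed that the arguments of [14] were not available to them for general $d$. Later work treated additive quantiles [10], generalized varying coefficient models [11] and multiplicative hazards [6]. In these oracle theorems the curves enter through a linear predictor, and norming constraints identify them.

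We ask whether the oracle property belongs to the smoothed likelihood itself, whatever the structure $G$. There are two obstacles. First, the likelihood is maximized over measurable curves, with no sieve and no roughness penalty. Without concavity, a local Newton–Kantorovich argument says nothing about the maximizer. Second, the solutions of (1) can form a set with singularities, at which no norming constraint makes the information operator invertible.

We show that it suffices for the oracles to be regular. If each curve is identified, with nonsingular information, *when everything else is known*, then the fitted function is asymptotically equivalent to the one assembled from the $d$ oracle estimators. In (2) this condition holds automatically when $r$ is the rank of $f$. As far as we know, no oracle theorem was previously available for (1) in this generality, or for (2) without assumptions on the factors.

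The first obstacle is removed by writing the smoothed likelihood as an exact average of parametric likelihoods, whose expected dimension is of the order of the inverse bandwidth. This uses rejection sampling with shared randomness, a device known from Kleinberg and Tardos [8] and related to the coupler of Wilson [18]. For the second, a Lyapunov–Schmidt reduction confines the singularities to a finite-dimensional analytic family. Their effect on the fitted function is then shown to be $o_p(n^{-2/5})$. The use of analytic geometry in singular parametric models is developed in Watanabe [17].

Among other related work, Horowitz and Mammen [7] obtained $L_2$ rates for penalized least squares in nested models with nonparametric links, which (1) does not include. Model (2) was studied by Beylkin, Garcke and Mohlenkamp [1], and $L_2$ rates appear in Suzuki et al. [16]. For finite tensors, Cai, Poor and Chen [3] proved entrywise normal limits under incoherence conditions.

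Section 2 defines the estimator and Section 3 states its properties. Section 4 gives examples. All proofs are in Section 5.

**2. Estimation with local linear smoothing.** We observe independent copies $(\mathbf X^i,Y^i)$, $1\le i\le n$, of $(\mathbf X,Y)$. The target $f(\mathbf x)\in\mathbb R^q$ minimizes $E\{\rho(Y,t)\mid \mathbf X=\mathbf x\}$ over $t$, where $\rho$ is a loss such as a negative quasilikelihood.

A *representation* is a tuple $\xi=(\theta,\eta_1,\ldots,\eta_d)$, with arbitrary maps $\eta_j:[0,1]\to\mathbb R^{r_j}$, for which (1) holds at every $\mathbf x$. Fix a compact set $\Theta\subset\mathbb R^{r_0}$ and a number $R>0$. Let $\mathcal S$ be the set of representations with $\theta\in\Theta$ and $|\eta_j|\le R$ for all $j$. Distances between tuples are taken in the supremum norm.

2.1. *The smoothed likelihood.* For a kernel $K$ and $u,t\in[0,1]$, put

$$
K_h(u,t)=K\Big(\frac{u-t}h\Big)\Big/\int_0^1K\Big(\frac{w-t}h\Big)\,dw .
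$$

Given $(\mathbf X,Y)$, let $U_1,\ldots,U_d$ be independent with densities $K_{h_j}(\cdot,X_j)$, and put $Z_j=(X_j-U_j)/h_j$. For a function $H$ of $(\mathbf X,Y,\mathbf U)$, write

$$
\mathbb E_nH=\int\frac1n\sum_{i=1}^nH(\mathbf X^i,Y^i,\mathbf u)\prod_{j=1}^dK_{h_j}(u_j,X^i_j)\,d\mathbf u .
$$

Let $\mathbb E_n^{j,u}H$ be the same integral with $u_j$ held at $u$, so that $\mathbb E_n=\int\mathbb E_n^{j,u}du$. The population versions are $\mathbb E$ and $\mathbb E^{j,u}$, and $\|H\|^2=\mathbb E|H|^2$.

Let $\Gamma$ consist of all $\gamma=(\theta,\beta_1,\ldots,\beta_d)$ with $\theta\in\Theta$ and $\beta_j=(a_j,b_j)$, where $a_j,b_j:[0,1]\to\mathbb R^{r_j}$ are Borel functions bounded by $2R$. Define

$$
[\beta_j]=a_j(U_j)+b_j(U_j)Z_j,\qquad F_\gamma=G(\mathbf X,\theta,[\beta_1],\ldots,[\beta_d]),\qquad v_\gamma=F_\gamma-f(\mathbf X).
$$

The negative smoothed likelihood is $M_n(\gamma)=\mathbb E_n\rho(Y,F_\gamma)$. For additive $G$ it is the local linear criterion of [19]. The estimator $\hat\gamma$ minimizes

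$$
M_n(\gamma)+\kappa\Pi(\gamma),\qquad \Pi(\gamma)=\sum_j\int_0^1(|a_j(u)|-R)_+\,du,\qquad \kappa=n^{-3/5},\tag{3}
$$

over $\Gamma$. The barrier $\Pi$ does not penalize roughness. It keeps the estimator from drifting along the set of representations to the boundary of $\Gamma$. The fitted function is

$$
\hat f(\mathbf x)=G(\mathbf x,\hat\theta,\hat a_1(x_1),\ldots,\hat a_d(x_d)).
$$

2.2. *Backfitting equations.* The backfitting equations require that, for every $j$ and $u$, with $\theta$ and the other curves held fixed,

$$
\beta_j(u)\ \text{ minimizes }\ \mathbb E_n^{j,u}\rho(Y,F_\gamma)+\kappa(|a_j(u)|-R)_+ .\tag{4}
$$

A minimizer of (3) satisfies (4) after a change on a null set, and we always take that version. Estimators are understood to be measurable functions of the data.

2.3. *Oracle estimators.* Given a representation $\xi$, the $j$th oracle knows $\theta$ and all $\eta_k$ with $k\ne j$. Its estimator $\tilde\eta_j^\xi(u)$ is the intercept $a$ of a minimizer, over $|a|,|b|\le2R$, of

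$$
\sum_{i=1}^nK_{h_j}(u,X_j^i)\,\rho\Big(Y^i,G\Big(\mathbf X^i,\theta,\eta_1(X^i_1),\ldots,a+b\frac{X^i_j-u}{h_j},\ldots,\eta_d(X^i_d)\Big)\Big).
$$

We write $A_j^\xi(\mathbf x)$ for the $q\times r_j$ derivative of $G$ in its $j$th curve argument, evaluated as in (1).

**3. Asymptotic properties.** The dimension $d$ is fixed but arbitrary.

ASSUMPTIONS.

A1. The function $f$ is bounded. For every bounded subset of $\mathbb R^q$ there are $c,C>0$ and $B=B(\mathbf X,Y)$, with $E(B^k\mid\mathbf X)\le k!C^k$ for $k\geq1$, such that for $t,t'$ in that subset
$$
|\rho(Y,t)-\rho(Y,t')|\le B|t-t'|,
$$
$$
c|t-f(\mathbf X)|^2\le E\{\rho(Y,t)-\rho(Y,f(\mathbf X))\mid\mathbf X\}\le C|t-f(\mathbf X)|^2 .
$$

A2. The kernel $K$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$, and $K(0)>0$.

A3. The function $G$ is real analytic on a neighborhood of $[0,1]^d\times\Theta\times\mathbb R^{r_1+\cdots+r_d}$.

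A4. The vector $\mathbf X$ has a continuous positive density $p$ on $[0,1]^d$, $f$ is twice continuously differentiable, and $n^{1/5}h_j\to\delta_j\in(0,\infty)$.

A5. There is a score $\psi=\psi(\mathbf X,Y)$, with $|\psi|\le B$ and $E(\psi\mid\mathbf X)=0$, such that $\operatorname{rem}(v)=\rho(Y,f(\mathbf X)+v)-\rho(Y,f(\mathbf X))-\psi^Tv$ satisfies, for bounded $v$ and $k\ge2$,
$$
\big|E\{\operatorname{rem}(v)\mid\mathbf X\}-\tfrac12v^TW(\mathbf X)v\big|\le C|v|^3,\qquad E\{|\operatorname{rem}(v)|^k\mid\mathbf X\}\le k!C^k|v|^{k+1}.
$$
The matrices $W(\mathbf x)$ and $\Sigma(\mathbf x)=E(\psi\psi^T\mid\mathbf X=\mathbf x)$ are continuous and positive definite.

A6. The set $\mathcal S$ is nonempty. For every $\xi\in\mathcal S$, every $j$ and every $u\in[0,1]$:

- (a) if $|a|\le4R$ and (1) remains true on $\{\mathbf x:x_j=u\}$ with $a$ in place of $\eta_j(u)$, then $a=\eta_j(u)$;
- (b) if $A_j^\xi(\mathbf x)e=0$ on $\{\mathbf x:x_j=u\}$, then $e=0$.

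Condition A6 says that each oracle's parameter is identified and has nonsingular information. It does not restrict simultaneous changes of several curves, or changes of $\theta$.

3.1. *The maximum smoothed likelihood estimator.* The first theorem needs no condition on the design, and $f$ need not satisfy (1).

THEOREM 1 (Existence and rate of convergence). *Assume A1–A3, $n\ge2$ and $0<h_j\le1/2$. Then (3) has a minimizer for every sample, and*

$$
E\|v_{\hat\gamma}\|^2\le C\inf_{\gamma\in\Gamma}\{\|v_\gamma\|^2+\kappa\Pi(\gamma)\}+C\,\frac{\log n}n\sum_{j=1}^d\frac1{h_j},
$$

*where $C$ does not depend on $n$, the bandwidths or the law of $\mathbf X$.*

If $\mathcal S$ has a twice continuously differentiable member and $h_j\asymp n^{-1/5}$, the bound is $O(n^{-4/5}\log n)$. By Jensen's inequality it also bounds the squared $L_2$ risk of the predictor $\mathbb E(F_{\hat\gamma}\mid\mathbf X)$.

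The main result is the following.

THEOREM 2 (Oracle expansion). *Assume A1–A6. There are random, twice continuously differentiable representations $\xi_n=(\theta_n,\eta_{n1},\ldots,\eta_{nd})$, within $o_p(1)$ of both $\mathcal S$ and $(\hat\theta,\hat a_1,\ldots,\hat a_d)$, such that*

$$
\sup_{\mathbf x\in[0,1]^d}\Big|\hat f(\mathbf x)-f(\mathbf x)-\sum_{j=1}^dA_j^{\xi_n}(\mathbf x)\{\tilde\eta_j^{\xi_n}(x_j)-\eta_{nj}(x_j)\}\Big|=o_p(n^{-2/5}).\tag{5}
$$

*Suppose in addition that every continuous tuple $\xi$ near $\mathcal S$ lies within $C\|G(\cdot,\xi)-f\|_\infty$ of a continuous representation. Then $\xi_n$ can be chosen so that also*

$$
\max_j\sup_{u\in[0,1]}|\hat a_j(u)-\tilde\eta_j^{\xi_n}(u)|=o_p(n^{-2/5}).\tag{6}
$$

For the limit law we take $q=1$; linear combinations are treated in the same way when $q>1$. Put $k_2=\int z^2K(z)\,dz$ and, suppressing $\xi$ on the right,

$$
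I_j(x_j)=\int A_j^TWA_j\,p\,d\mathbf x_{-j},\qquad \Sigma_j(x_j)=\int A_j^T\Sigma A_j\,p\,d\mathbf x_{-j},
$$

$$
\mu_\xi(\mathbf x)=\frac{k_2}2\sum_j\delta_j^2A_j(\mathbf x)\eta_j''(x_j),\qquad
\sigma^2_\xi(\mathbf x)=\Big(\int K^2\Big)\sum_j\frac1{\delta_j}A_j(\mathbf x)(I_j^{-1}\Sigma_jI_j^{-1})(x_j)A_j(\mathbf x)^T .
$$

Let $\mathcal X$ be the set of $\mathbf x\in(0,1)^d$ with $\sigma_\xi(\mathbf x)>0$ for all $\xi\in\mathcal S$. Call $\xi,\xi^*\in\mathcal S$ *equivalent* if $\eta_j^*=C_j\eta_j+c_j$ and $A_j^{\xi^*}C_j=A_j^\xi$ for constant vectors $c_j$ and constant invertible matrices $C_j$.

THEOREM 3 (Asymptotic distributions). *Assume A1–A6 and put*
$$
T_n(\mathbf x)=\frac{n^{2/5}\{\hat f(\mathbf x)-f(\mathbf x)\}-\mu_{\xi_n}(\mathbf x)}{\sigma_{\xi_n}(\mathbf x)} .
$$
*Then, with $\Phi$ the standard normal distribution function,*

$$
\int_{\mathcal X}\sup_t|P\{T_n(\mathbf x)\le t\}-\Phi(t)|\,d\mathbf x\to0.\tag{7}
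$$

*If all members of $\mathcal S$ are equivalent, then $\mu_\xi$ and $\sigma_\xi$ do not depend on $\xi\in\mathcal S$, and for every $\mathbf x\in(0,1)^d$,*
$$
n^{2/5}\{\hat f(\mathbf x)-f(\mathbf x)\}\Rightarrow N(\mu_\xi(\mathbf x),\sigma_\xi^2(\mathbf x)).
$$

3.2. *Other solutions of the backfitting equations.* An iterative algorithm need not find the global minimum of a nonconvex criterion. The next theorem shows that consistency is enough, even near a singular point of $\mathcal S$.

THEOREM 4 (Stationary points). *Assume A1–A6, and suppose that $\rho(Y,\cdot)$ has three continuous derivatives, bounded by $B$ on bounded sets. Let $\hat\gamma\in\Gamma$ be any solution of (4) with $\kappa=0$ and of $\partial M_n/\partial\theta=0$ such that*
$$
\max_j\|\hat a_j\|_\infty\le R\qquad\text{and}\qquad M_n(\hat\gamma)\le\inf_\Gamma M_n+o_p(1).
$$
*Then the conclusions of Theorems 2 and 3 hold for $\hat\gamma$.*

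REMARK 1. Backfitting steps with $\kappa=0$ never increase $M_n$. By (8) below, the last condition of Theorem 4 therefore holds for any solution reached from a start $\gamma^{(0)}$ with $\|v_{\gamma^{(0)}}\|=o_p(1)$. No rate is required of the start. We do not prove that the iteration converges.

REMARK 2. When $\mathcal S$ has inequivalent members, their oracles can differ, and the data determine which one appears in (5). In that case (7) gives normality outside a set of points of vanishing measure. We do not claim it at each prescribed point.

**4. Examples.** Conditions A1 and A5 hold for a quasilikelihood with link $g$ and working variance $V$ under the following assumptions. The inverse link has three continuous derivatives on $\mathbb R$, the first of which does not vanish. The function $V$ is positive with two continuous derivatives. The response has a bounded conditional exponential moment and a continuous positive conditional variance. Indeed,
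$$
\partial_t\rho(y,t)=\{g^{-1}(t)-y\}(g^{-1})'(t)/V(g^{-1}(t))
$$
is affine in $y$, and its conditional mean has the sign and the order of $t-f(\mathbf X)$. Concavity of the quasilikelihood is not used.

They also hold for the quantile loss if the conditional density of $Y$ is uniformly bounded, uniformly Lipschitz in $y$, and positive and continuous along $y=f(\mathbf x)$. Here $|\operatorname{rem}(v)|\le|v|\,1\{|Y-f(\mathbf X)|\le|v|\}$. Either loss may be combined with any of the following structures.

4.1. *Generalized additive models.* For $G=a_1+\cdots+a_d$, condition A6 and the additional hypothesis of Theorem 2 are immediate once $R$ exceeds the supremum norm of one decomposition. So (6) holds, up to and including the boundary.

After a shift of constants, $\hat\gamma$ has $\|\hat a_j\|_\infty<R$ and vanishing slopes in the limit, and is thus a local minimizer of $M_n$ with probability tending to one. For a concave quasilikelihood it is then the estimator of [19]. Our tail condition is stronger than theirs, but $p$ need not be differentiable.

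4.2. *Monotone structures.* Let $q=r_1=\cdots=r_d=1$, and suppose that no $\partial G/\partial a_j$ vanishes when $\theta\in\Theta$ and all $|a_k|\le4R$. Then A6 holds whenever $\mathcal S$ is nonempty, however $\theta$ enters. An example is binary regression with
$$
\operatorname{logit}P(Y=1\mid\mathbf x)=\log\{(1+\theta e^{\sum_j\eta_j(x_j)})^{1/\theta}-1\},\qquad \Theta\subset(0,\infty).
$$
Our results include the case of a single active covariate, in which the link parameter is not identified.

4.3. *Low-rank regression.* The *rank* of $f$ is the least $r$ for which (2) holds with some functions $\eta_{jl}$.

COROLLARY 1. *Assume A1, A2, A4 and A5, and let $f$ have rank $r\geq1$. Fit (2) with $R$ sufficiently large. Then (5) and (7) hold. The normal limit holds at every interior point if $d=2$, or if the decomposition is unique up to order and scale.*

PROOF. Take any decomposition with $r$ terms and fix $j$. The $r$ products $\prod_{k\ne j}\eta_{kl}$ are linearly independent: otherwise one of them could be expressed through the rest, giving a decomposition with $r-1$ terms. Since $G$ is linear in $\eta_j$, this proves both parts of A6. It also shows that each $\eta_{jl}$ is a linear combination of sections of $f$, hence bounded, so $\mathcal S\neq\emptyset$ for large $R$. In the two special cases all decompositions are equivalent. $\square$

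No uniqueness condition such as Kruskal's [9] is needed for (5) and (7). For instance, $(1+x_1x_2)(1+x_3)$ has rank two and a continuum of inequivalent decompositions. If more than $\operatorname{rank}(f)$ terms are fitted, A6 fails, and only Theorem 1 applies.

**5. Proofs and technical details.** The letters $c$ and $C$ denote positive constants that may change. Except in Lemma 1, $h=n^{-1/5}$. Supremum norms of functions of $(\mathbf X,\mathbf U)$ are taken over $|Z_j|\le1$, and $\|\cdot\|_2$ is the norm of $L_2[0,1]$. Fix $c_0\in(0,1]$ with $K\ge c_0$ on $[-c_0,c_0]$. For $h_j\le 1/2$,
$$
K((u-t)/h_j)\le h_jK_{h_j}(u,t)\le2K((u-t)/h_j).
$$

Under A4 this has two consequences that we use repeatedly. First, $\mathbb E^{j,u}|\ell|^2\le C\|\ell\|^2$ for functions $\ell$ of $(X_k,U_k)$, $k\ne j$. Second, under $\mathbb E^{j,u}$ the density of $(Z_j,\mathbf X_{-j})$ is bounded, and is bounded below for $Z_j$ in $[0,c_0]$ or in $[-c_0,0]$. In particular, $\|[\beta_j]\|\asymp\|\beta_j\|_2$.

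We use three classical facts; see [5] for the first and [12] for the others.

PROPOSITION 1. *(i) The ring of germs of real analytic functions at a point of a Euclidean space is Noetherian.*

*(ii) If a point lies in the closure of a set defined by finitely many strict analytic inequalities, then some analytic arc $\tau(t)$ starts at that point and lies in the set for small $t>0$.*

*(iii) If $g$ is analytic on an open set and has a zero, then on each compact subset $\operatorname{dist}(\tau,g^{-1}(0))\le C|g(\tau)|^\alpha$ for some $\alpha>0$.*

The first two lemmas reduce smoothed empirical processes to parametric ones.

LEMMA 1. *For $0<h\le1/2$ there is a random Borel map $Q:[0,1]\to[0,1]$ such that $Q(t)$ has density $K_h(\cdot,t)$ for each $t$, $\sup_t|Q(t)-t|\le h$, and the expected number of values of $Q$ is at most $C/h$.*

PROOF. Let $(u_i,y_i)$ be independent and uniform on $[0,1]\times(0,2\max K]$. Put $Q(t)=u_i$ for the first $i$ with $y_i\le hK_h(u_i,t)$. This is rejection sampling, so $Q(t)$ has the stated law and lies within $h$ of $t$.

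Partition $[0,1]$ into intervals with lengths between $c_0h/2$ and $c_0h$. A trial with $u_i$ in such an interval and $y_i\le c_0$ completes the definition of $Q$ on that interval. Each trial does so with probability at least $ch$. The point $u_i$ can be a value of $Q$ only if one of the at most $C$ intervals within distance $h$ of it is still incomplete. This has probability at most $C(1-ch)^{i-1}$. Sum over $i$. $\square$

LEMMA 2. *Let $H=H(\mathbf X,Y,\mathbf U;\lambda,\beta_1(U_1),\ldots,\beta_d(U_d))$ be real valued, and let $\sigma^2$ be a function of the same arguments except $Y$. Let $(\lambda,\beta)$ range over any family in which $\lambda$ and the values of the Borel functions $\beta_j$ lie in fixed bounded subsets of Euclidean spaces. Suppose that, wherever all $|Z_j|\le1$, $H$ and $\sigma^2$ are Lipschitz in the arguments after the semicolon with constants $n^CB$ and $n^C$, and that*
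$$
E(|H|^k\mid\mathbf X,\mathbf U)\le k!\,m^{k-2}\sigma^2,\qquad k\ge2 .
$$
*Then for $0<s\le\min\{n,1/(2m)\}$ there is a random variable $\Xi\ge0$ such that, throughout the family,*
$$
|(\mathbb E_n-\mathbb E)H|\le2s\,\mathbb E\sigma^2+\Xi,\qquad E\,\Xi\le\frac{CN\log n}{ns}.
$$
*Here $N=\sum_jh_j^{-1}$, and one may take $N=1$ if the $\beta_j$ are absent.*

PROOF. By continuity in $\lambda$ and in $\beta\in L_1$, we may take the family countable. Let $Q_1,\ldots,Q_d$ be independent maps from Lemma 1, independent of the data. A superscript $Q$ denotes substitution of $Q_j(X_j)$ for $U_j$. With $P_n$ the empirical measure and $P$ the law of $(\mathbf X,Y)$, put
$$
D^Q_\pm=\pm(P_n-P)H^Q-2sP(\sigma^2)^Q .
$$
Its average over $Q$ is exactly $\pm(\mathbb E_n-\mathbb E)H-2s\mathbb E\sigma^2$. So we may take $\Xi=E_Q\sup(D^Q_\pm)_+$.

For fixed $Q$ and a fixed member of the family, the moment condition gives
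$$
\log P\exp\{\pm s(H^Q-PH^Q)\}\le\sum_{k\ge2}s^km^{k-2}P(\sigma^2)^Q\le2s^2P(\sigma^2)^Q .
$$
Hence $E\exp(nsD^Q_\pm)\le1$.

Let $N_Q$ be the total number of values of the $Q_j$. Then $D^Q_\pm$ depends on $(\lambda,\beta)$ through at most $CN_Q$ bounded real numbers. Choose a net within the family, of cardinality at most $\exp(CN_Q\log n)$, that approximates $H^Q$ within $n^{-4}B$ and $(\sigma^2)^Q$ within $n^{-4}$. The expected positive part of the maximum over the net is at most $CN_Q\log n/(ns)$. The expected approximation error is at most $C(1+s)n^{-4}$. Finally, $EN_Q\le CN$. If the $\beta_j$ are absent, a net of size $n^C$ suffices. $\square$

Write $\rho_\gamma=\rho(Y,F_\gamma)-\rho(Y,f(\mathbf X))$. Apply Lemma 2 to $H=\rho_\gamma$ with $\sigma^2=C|v_\gamma|^2$, $m=C$ and a small constant $s$. By A1, for all $\gamma\in\Gamma$,

$$
c\|v_\gamma\|^2-\Xi\le\mathbb E_n\rho_\gamma\le C\|v_\gamma\|^2+\Xi,\qquad E\,\Xi\le CN\log n/n .\tag{8}
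$$

From now until the proof of Theorem 1, assume A1–A6. Take $H=K_{h_j}(u,X_j)\rho_\gamma$ with $U_j$ set to $u$, and include $u$ and $\beta_j(u)$ in $\lambda$. With $\sigma^2=Ch^{-1}K_{h_j}(u,X_j)|v_\gamma|^2$, $m=C/h$ and $s=ch$, we obtain, uniformly in $j$, $u$ and $\gamma$,

$$
c\,\mathbb E^{j,u}|v_\gamma|^2-O_p(h^3\log n)\le\mathbb E_n^{j,u}\rho_\gamma\le C\,\mathbb E^{j,u}|v_\gamma|^2+O_p(h^3\log n).\tag{9}
$$

The next two lemmas turn these inequalities into uniform consistency.

LEMMA 3. *(i) Let $\theta\in\Theta$, and let $E_j\subset[0,1]\times\{|a|\le R\}$ be compact sets that project onto $[0,1]$. Suppose that $G(\mathbf x,\theta,a_1,\ldots,a_d)=f(\mathbf x)$ whenever $(x_j,a_j)\in E_j$ for all $j$. Then the $E_j$ are the graphs of continuous functions which, with $\theta$, form a member of $\mathcal S$.*

*(ii) The set $\mathcal S$ is compact, and its members are twice continuously differentiable.*

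PROOF. Any selection from the $E_j$ gives a member of $\mathcal S$. By A6(a), $E_j$ contains no other point. A function with a compact graph is continuous, which proves (i).

Given a sequence in $\mathcal S$, pass to a subsequence along which the parameters converge and the closures of the graphs converge in the Hausdorff metric. Part (i) applies to the limits, and so the curves converge uniformly to continuous curves. This proves compactness. Constant sequences give continuity.

Fix $j$ and $u$. By A6(b), we can choose $r_j$ scalar equations from (1), at fixed values of $\mathbf x_{-j}$, whose Jacobian in $\eta_j(u)$ is invertible. The implicit function theorem and the continuity of $\eta_j$ show that $\eta_j$ is $C^2$ near $u$. $\square$

LEMMA 4. *Let $\gamma_n\in\Gamma$ be deterministic, with $\|v_{\gamma_n}\|\to0$ and $\Pi(\gamma_n)\to0$. Suppose that*

$$
\mathbb E^{j,u}|v_{\gamma_n}|^2\le C\,\mathbb E^{j,u}|v_{\gamma'}|^2+o(1)\tag{10}
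$$

*uniformly in $j$, $u$ and all $\gamma'\in\Gamma$ that differ from $\gamma_n$ only in $\beta_j$. Then every subsequence has a further subsequence along which $\theta_n\to\theta$ and $\beta_{nj}\to(\eta_j,0)$ uniformly, for some $(\theta,\eta)\in\mathcal S$.*

PROOF. By A4 we may take $p\equiv1$, so that the pairs $(X_j,U_j)$ are independent. Pass to a subsequence along which $\theta_n\to\theta$ and the image of Lebesgue measure under $u\mapsto(u,\beta_{nj}(u))$ converges weakly to a measure $\nu_j$. The law of $(U_j,Z_j)$ converges in total variation to $du\otimes K(z)dz$. Therefore $\|v_{\gamma_n}\|\to0$ implies
$$
G(\mathbf u,\theta,a_1+b_1z_1,\ldots,a_d+b_dz_d)=f(\mathbf u)
$$
whenever $(u_j,a_j,b_j)\in\operatorname{supp}\nu_j$ and $|z_j|\le c_0$ for all $j$. Since $\Pi(\gamma_n)\to0$, we have $|a_j|\le R$ on these supports.

Taking all $z_j=0$ and using Lemma 3(i), we find $(\theta,\eta)\in\mathcal S$ with $a_j=\eta_j(u_j)$ on $\operatorname{supp}\nu_j$. Taking one $z_j$ nonzero and using A6(a) gives $b_j=0$. Thus $\|\beta_{nj}-(\eta_j,0)\|_2\to0$.

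Now (10), with $\beta_j'=(\eta_j,0)$, gives $\sup_u\mathbb E^{j,u}|v_{\gamma_n}|^2\to0$. Suppose that $u_n\to u$ and $\beta_{nj}(u_n)\to(a,b)$ along a subsequence. Passing to the limit shows that (1) holds on $\{x_j=u\}$ with $a+bz$ in place of $\eta_j(u)$, for all $z$ in $[0,c_0]$ or in $[-c_0,0]$. By A6(a), $(a,b)=(\eta_j(u),0)$. Hence the convergence is uniform. $\square$

We next isolate the singular directions. For a function $\ell_j$ of $(X_j,U_j)$, put $\bar\ell_j(t)=\int\ell_j(t,u)K_{h_j}(u,t)\,du$.

LEMMA 5. *Let $\xi^\circ=(\theta^\circ,\eta^\circ)\in\mathcal S$. There are an $L_2$ projection $\mathsf P$ onto a finite-dimensional space $\mathcal N$ of $C^2$ tuples, a closed ball $\mathcal T\subset\mathbb R^{r_0}\times\mathcal N$ about $0$, and a map $\tau\mapsto\xi^\tau=(\theta^\tau,\eta^\tau)\in\mathbb R^{r_0}\times C^2$, analytic near $\mathcal T$, such that*
$$
\xi^0=\xi^\circ,\qquad\tau=(\theta^\tau-\theta^\circ,\mathsf P(\eta^\tau-\eta^\circ)),\qquad|\eta_j^\tau|\le3R/2 .
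$$
*Put $V^\tau=G(\cdot,\xi^\tau)-f$, and let $A_j^\tau$ be the derivatives of $G$ at $\xi^\tau$. The following hold on $\mathcal T$.*

*(i) For all square integrable functions $\ell_j$ of $(X_j,U_j)$,*
$$
\|V^\tau\|+\sum_j\|\ell_j\|\le C\Big\|V^\tau+\sum_jA_j^\tau\ell_j\Big\|+C\|\mathsf P\bar\ell\|_2 .
$$

*(ii) Every continuous representation close enough to $\xi^\circ$ is of the form $\xi^\tau$.*

*(iii) $\|V^\tau\|_\infty\le C\|V^\tau\|$.*

*(iv) There are vectors $\chi(\tau)$ such that, as $\|V^\tau\|\to0$, we have $\chi(\tau)\to0$ and $\|D_\tau V^\tau\chi(\tau)-V^\tau\|_\infty=o(\|V^\tau\|)$.*

PROOF. Again we may take $p\equiv1$. Let $\mathcal Ae=\sum_jA_j^{\xi^\circ}e_j$. Its adjoint is $(\mathcal A^*v)_j=\int(A_j^{\xi^\circ})^Tv\,d\mathbf x_{-j}$. The diagonal blocks of $\mathcal A^*\mathcal A$ are multiplications by $C^2$ matrices, which are positive definite by A6(b). The other blocks are integral operators with $C^2$ kernels, and so are compact from $L_2$ to $C^2$.

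Thus $\mathcal A^*\mathcal A$ is Fredholm of index zero on both spaces, and $\mathcal N=\ker\mathcal A$ is a finite-dimensional subspace of $C^2$. With $\mathsf P$ the orthogonal projection onto $\mathcal N$, the operator $\mathcal A^*\mathcal A+\mathsf P$ is injective, hence invertible on both spaces.

By A3 and Cauchy's estimates, $\xi\mapsto G(\cdot,\xi)$ is analytic near $\xi^\circ$ as a map into $C^2([0,1]^d)$. For small $\tau=(\theta-\theta^\circ,\nu)$, the analytic implicit function theorem ([4], Section 15) gives a solution $\eta^\tau$ of
$$
\mathcal A^*\{G(\cdot,\theta,\eta)-f\}+\mathsf P(\eta-\eta^\circ)=\nu .
$$
The range of $\mathcal A^*$ is orthogonal to $\mathcal N$. Hence $\mathsf P(\eta^\tau-\eta^\circ)=\nu$ and $\mathcal A^*V^\tau=0$.

(i) The $U_j$ are conditionally independent and $\mathcal A^*V^\tau=0$, so
$$
\Big\|V^\tau+\sum_jA_j^0\ell_j\Big\|^2=\|V^\tau\|^2+\|\mathcal A\bar\ell\|^2+\sum_j\|A_j^0(\ell_j-\bar\ell_j)\|^2 .
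$$
The $j$th term of the last sum is at least $c\|\ell_j-\bar\ell_j\|^2$. Also, $\|\bar\ell\|_2\le C\|\mathcal A\bar\ell\|+C\|\mathsf P\bar\ell\|_2$. This gives (i) with $A_j^0$ in place of $A_j^\tau$. The difference is absorbed on the left when $\mathcal T$ is small.

(ii) For such a representation, put $\tau=(\theta-\theta^\circ,\mathsf P(\eta-\eta^\circ))$ and $\ell=\eta-\eta^\tau$. Then $\mathsf P\ell=0$ and $V^\tau+\sum_jA_j^\tau\ell_j=O(\sum_j|\ell_j|^2)$. By (i), $\sum_j\|\ell_j\|\le C\|\ell\|_\infty\sum_j\|\ell_j\|$, so $\ell=0$.

(iii) Put $y=(\tau,\chi)$ and $\Psi(y)=D_\tau V^\tau\chi-V^\tau$. For $\varphi\in L_1$, let $g_\varphi(y)=\int\varphi^T\Psi(y)\,d\mathbf x$. By Proposition 1(i), the ideal generated by these germs at $0$ has generators $g_{\varphi_1},\ldots,g_{\varphi_k}$. So the closed, convex, symmetric sets
$$
\Big\{\varphi:\ |g_\varphi(y)|\le m\sum_i|g_{\varphi_i}(y)|\ \text{ for all }|y|\le1/m\Big\},
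$$
with $m$ a large integer, cover $L_1$. By Baire's theorem one of them contains a ball about $0$. Therefore $\|\Psi(y)\|_\infty\le C\sum_i|g_{\varphi_i}(y)|$ for small $y$. Approximate each $\varphi_i$ in $L_1$, within $1/(2Ck)$, by a bounded function. This yields

$$
\|\Psi(y)\|_\infty\le C\|\Psi(y)\|\qquad\text{for small }y.\tag{11}
$$

Shrink $\mathcal T$ accordingly and take $\chi=0$.

(iv) The argument is the one behind the Bochnak–Łojasiewicz inequality [2]. Put $\chi(\tau)=0$ if $V^\tau=0$. Otherwise let $\chi(\tau)$ attain
$$
\pi(\tau)=\min_\chi\big\{|\chi|^2+\|D_\tau V^\tau\chi-V^\tau\|^2/\|V^\tau\|^2\big\}.
$$
By Cramer's rule, $\pi$ is a ratio of analytic functions whose denominator is positive where $V^\tau\ne0$. Suppose that, for some $\epsilon>0$, a zero of $V$ lies in the closure of $\{V^\tau\ne0,\ \pi>\epsilon\}$. Take an arc $\tau(t)$ from Proposition 1(ii). Along it, $V^{\tau(t)}=t^kv_0+O(t^{k+1})$ with $k\ge1$ and $v_0\ne0$. The choice $\chi=t\tau'(t)/k$ gives $\pi(\tau(t))=O(t^2)$, a contradiction. By compactness, $\pi(\tau)\to0$ as $\|V^\tau\|\to0$. Now use (11). $\square$

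Fix one of these charts; we often omit the superscript $\tau$. We now linearize the oracles. Put $\mathbf A_j=(A_j,\ Z_jA_j)$, so that $A_j[\beta_j]=\mathbf A_j\beta_j(U_j)$, and define

$$
\beta_j^*=(\eta_j^\tau,\ h_j(\eta_j^\tau)'),\qquad\zeta_j=\eta_j^\tau(X_j)-[\beta_j^*],
$$
$$
J_j(u)=\mathbb E^{j,u}\mathbf A_j^TW\mathbf A_j,\qquad S_j(u)=\mathbb E_n^{j,u}\mathbf A_j^T\psi .
$$

For small $\mathcal T$, the matrices $J_j(u)$ are uniformly positive definite by A6(b). Let

$$
\beta_j^\tau(u)=\beta_j^*(u)+J_j(u)^{-1}\{\mathbb E^{j,u}\mathbf A_j^TWA_j\zeta_j-S_j(u)\},
$$
$$
\omega_j=[\beta_j^\tau]-\eta_j^\tau(X_j),\qquad\Omega^\tau=\sum_jA_j\omega_j .
$$

By construction,

$$
S_j(u)+\mathbb E^{j,u}\mathbf A_j^TWA_j\omega_j=0.\tag{12}
$$

Finally, put $L_n^{j,u}(w)=\mathbb E_n^{j,u}\psi^Tw+\frac12\mathbb E^{j,u}w^TWw$ and $L_n=\int L_n^{j,u}du$. Call a deterministic family of functions *small* if it is uniformly bounded and is $n^C$-Lipschitz, in the supremum norm, in a bounded parameter of fixed dimension.

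LEMMA 6. *The following hold uniformly on $\mathcal T$.*

*(i) For each $u$, $E\sup_\tau(|S_j(u)|+|D_\tau S_j(u)|)^2\le Ch^4$. The functions $S_j$, $\beta_j^\tau-\beta_j^*$ and $\omega_j$, and their first derivatives in $\tau$, are $O_p(h^2)$ in $L_2$ and $O_p(h^2\log n)$ in the supremum norm.*

*(ii) Uniformly over small families of functions $g$ on $[0,1]^d$ and on $[0,1]$, respectively,*
$$
\mathbb E_n\psi^Tg(\mathbf X)=o_p(h^2),\qquad\int g^T\bar\omega_j=o_p(h^2).
$$

*(iii) $|L_n(\Omega^\tau)-L_n(\Omega^{\tau'})|\le O_p(h^4)|\tau-\tau'|+o_p(h^4)$.*

PROOF. (i) Every $\tau$-derivative of $S_j(u)$ is a centered average with variance $O(1/(nh))=O(h^4)$. Sobolev's inequality on $\mathcal T$ gives the first claim, and integration over $u$ gives the $L_2$ bound for $S_j$. The supremum bound follows from Lemma 2 with $N=1$, $\sigma^2=CK_{h_j}(u,X_j)^2$, $m=C/h$ and $s=h^3$. The remaining bounds follow because $\zeta_j$ and $D_\tau\zeta_j$ are $O(h^2)$, while $J_j^{-1}$ and its derivative are bounded.

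(ii) Lemma 2 with $N=1$ and $s=n^{-1/2}$ bounds the first expression by $O_p(n^{-1/2}\log n)$. By Fubini's theorem, the contribution of $S_j$ to the second expression is of the first type.

It remains to treat the deterministic part of $\omega_j$. The family $\{\eta^\tau\}$ is compact in $C^2$, so $\zeta_j=\frac12h_j^2\eta_j''(U_j)Z_j^2+o(h^2)$ uniformly. For $u\in[2h_j,1-2h_j]$, continuity and the symmetry of $K$ give

$$
J_j(u)=\operatorname{diag}(I_j(u),k_2I_j(u))+o(1),\qquad
J_j(u)^{-1}\mathbb E^{j,u}\mathbf A_j^TWA_j\zeta_j=(\tfrac12h_j^2k_2\eta_j''(u),0)+o(h^2).\tag{13}
$$

There the deterministic part equals $\frac12h_j^2\eta_j''(U_j)(k_2-Z_j^2)+o(h^2)$. Its conditional mean given $X_j=t$ is $o(h^2)$ on $[3h_j,1-3h_j]$, and is $O(h^2)$ on the remaining set, which has length $O(h)$.

(iii) We have
$$
L_n(\Omega^\tau)=\sum_j\int S_j^T(\beta_j^\tau-\beta_j^*)\,du+\tfrac12\mathbb E(\Omega^\tau)^TW\Omega^\tau-\sum_j\mathbb E_n\psi^TA_j\bar\zeta_j .
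$$
Use (i) for the first two terms and (ii) for the last. $\square$

LEMMA 7. *For $\tau\in\mathcal T$ and curves $\beta_k$ as in $\Gamma$, put $\gamma=(\theta^\tau,\beta)$ and*
$$
\ell_k=[\beta_k]-\eta_k^\tau(X_k),\qquad w=V^\tau+\sum_kA_k^\tau\ell_k,\qquad\varepsilon=h^2+\|V^\tau\|_\infty+\max_k\|\ell_k\|_\infty .
$$
*Then, uniformly in $j$, $u$, $\tau$ and $\beta$,*
$$
|\mathbb E_n^{j,u}\rho_\gamma-L_n^{j,u}(w)|\le C\varepsilon^3+O_p(h^{1/4})\,\varepsilon^2 .
$$

PROOF. We have $|v_\gamma|\le C\varepsilon$ and $|v_\gamma-w|\le C\varepsilon^2$. By A5, the variable
$$
\rho_\gamma-\psi^Tw=\operatorname{rem}(v_\gamma)+\psi^T(v_\gamma-w)
$$
has conditional mean $\frac12w^TWw+O(\varepsilon^3)$. Its $k$th absolute conditional moment is at most $k!C^k\varepsilon^{k+1}$ for $k\geq2$.

Multiply it by $K_{h_j}(u,X_j)$ and apply Lemma 2 to the family with $\varepsilon\le\bar\varepsilon$, where $\bar\varepsilon\ge h^2$ is deterministic. Take
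$$
\sigma^2=CK_{h_j}(u,X_j)^2\bar\varepsilon^3,\qquad m=C\bar\varepsilon/h,\qquad s=h^{5/2}\bar\varepsilon^{-3/2}.
$$
Then $sm=O(h^{1/2})$. The expected maximal fluctuation is at most $C(\bar\varepsilon h)^{3/2}\log n\le C\bar\varepsilon^2h^{1/2}\log n$. Divide by $\bar\varepsilon^2$ and sum over the $O(\log n)$ relevant values $\bar\varepsilon=2^ih^2$. Since $h^{1/2}\log^2n=o(h^{1/4})$, the lemma follows. $\square$

PROOF OF THEOREM 1. For fixed data, (3) is the integral of a continuous function against $\nu_1\otimes\cdots\otimes\nu_d$, where $\nu_j$ is the image of Lebesgue measure under $u\mapsto(u,\beta_j(u))$. Along a subsequence of a minimizing sequence, $\theta$ converges and these measures converge weakly. The limits have uniform first marginals and attain the infimum.

Replace the limit measures, one at a time, by the graph of a Borel selection of the pointwise minimizers given the other measures. This does not increase the criterion, so it produces a minimizer in $\Gamma$. The risk bound follows from (8) and the minimality of $\hat\gamma$. $\square$

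PROOF OF THEOREMS 2 AND 4. Steps 1, 2, 5 and 6 apply to both estimators. Step 3 treats the minimizer of (3), and Step 4 treats a stationary point. Inequalities are asserted with probability tending to one.

*Step 1: localization.* For a fixed $\xi\in\mathcal S$, the choice $\beta_j=(\eta_j,h_j\eta_j')$ has $\|v_\gamma\|=O(h^2)$ and $\Pi(\gamma)=0$. For the minimizer, (8) therefore gives $\|v_{\hat\gamma}\|^2+\kappa\Pi(\hat\gamma)=O_p(h^4\log n)$, where $\kappa=h^3$. For the stationary point, (8) gives $\|v_{\hat\gamma}\|=o_p(1)$, and $\Pi(\hat\gamma)=0$.

In both cases (4) and (9) give (10) with $o_p(1)$ in place of $o(1)$. Bound these error terms by a deterministic null sequence and apply Lemma 4. We obtain random $\xi_n^\circ\in\mathcal S$ with
$$
|\hat\theta-\theta_n^\circ|+\max_j\|\hat\beta_j-(\eta^\circ_{nj},0)\|_\infty=o_p(1).
$$

By compactness and Lemma 5(ii), finitely many sets $\{\xi^\tau:\tau\in\mathcal T/2\}$ cover $\mathcal S$. It suffices to work on the event that $\xi_n^\circ=\xi^{\tau_n^\circ}$ belongs to a given one of them. Let $\bar a_j$ be the conditional mean of $[\hat\beta_j]$ given $X_j$, and put
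$$
\hat\tau=(\hat\theta-\theta^\circ,\mathsf P(\bar a-\eta^\circ)).
$$
Then $\hat\tau-\tau_n^\circ=o_p(1)$. Unless indicated otherwise, all quantities are now evaluated at $(\hat\tau,\hat\beta)$. In the notation of Lemma 7, $\mathsf P\bar\ell=0$ and $\varepsilon=o_p(1)$. Put

$$
e_j=\hat\beta_j-\beta_j^{\hat\tau},\qquad w_1=V+\sum_jA_j[e_j],\qquad D=\|V\|+\sum_j\|e_j\|_2 .
$$

Thus $\ell_j=\omega_j+[e_j]$, $w=\Omega+w_1$ and $D=o_p(1)$. Our aim is to show that $D=o_p(h^2)$. Lemma 6(ii) gives $\|\mathsf P\bar\omega\|_2=o_p(h^2)$. Hence Lemma 5(i), applied to the $[e_j]$, yields

$$
D\le C\|w_1\|+o_p(h^2).\tag{14}
$$

*Step 2: the local equations.* Put $\varepsilon_*=\varepsilon+h^2\log^2n$ and $\Delta=C\varepsilon_*^3+O_p(h^{1/4})\varepsilon_*^2$. In (4), compare $\hat\beta_j(u)$ with $\beta_j^{\hat\tau}(u)$, which is admissible by Lemma 6(i). Lemma 7 and (12) give
$$
\tfrac12e_j(u)^TJ_j(u)e_j(u)+e_j(u)^T\,\mathbb E^{j,u}\mathbf A_j^TW\Big(V+\sum_{k\ne j}A_k\ell_k\Big)\le h^3|e_j(u)|+\Delta .
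$$

For $k\ne j$, conditional independence shows that $\mathbb E^{j,u}\mathbf A_j^TWA_k\omega_k$ is an integral of $\bar\omega_k$ against a small family indexed by $(u,\tau)$. Thus

$$
\sup_u|\mathbb E^{j,u}\mathbf A_j^TWA_k\omega_k|=o_p(h^2),\qquad k\neq j.\tag{15}
$$

By Lemma 5(iii), the terms with $V$ and $[e_k]$ contribute at most $CD$ to the expectation above. Therefore
$$
\max_j\|e_j\|_\infty\le CD+o_p(h^2)+C\Delta^{1/2}.
$$
On the other hand, $\varepsilon_*\le C(h^2\log^2n+D+\max_j\|e_j\|_\infty)$ and $\Delta^{1/2}=o_p(\varepsilon_*)$. It follows that $\varepsilon_*\le C(h^2\log^2n+D)$, and hence

$$
\Delta=o_p(h^4+D^2),\qquad\max_j\|e_j\|_\infty\le CD+o_p(h^2).\tag{16}
$$

The family $V^\tau/(\|V^\tau\|_\infty+h^2)$ is small. So (12), (15) and Lemma 6(ii) give

$$
\begin{aligned}
\mathbb E_n\psi^Tw_1+\mathbb E\,\Omega^TWw_1
&=\mathbb E_n\psi^TV+\mathbb E\,\Omega^TWV+\sum_{j}\sum_{k\ne j}\int e_j(u)^T\mathbb E^{j,u}\mathbf A_j^TWA_k\omega_k\,du\\
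&=o_p(h^2)(D+h^2).
\end{aligned}\tag{17}
$$

*Step 3: the minimizer.* Compare $\hat\gamma$ with $(\theta_n^\circ,\beta^{\tau_n^\circ})\in\Gamma$. For the latter, $V^{\tau_n^\circ}=0$. Its barrier term is $O_p(h^5\log n)$, because $|\eta_{nj}^\circ|\le R$. Integrating Lemma 7 over $u$ and using (16), we get
$$
L_n(\Omega+w_1)\le L_n(\Omega^{\tau_n^\circ})+o_p(h^4+D^2).
$$
By Lemma 6(iii), $L_n(\Omega^{\tau_n^\circ})=L_n(\Omega)+o_p(h^4)$. Expanding the left side and using (17) gives

$$
\mathbb E\,w_1^TWw_1=o_p(h^4+D^2).\tag{18}
$$

*Step 4: a stationary point.* We prove (18) again, without global minimality. Here $\psi=\nabla\rho(Y,f(\mathbf X))$, and the conditional mean of $\nabla\rho(Y,f(\mathbf X)+v)$ is $Wv+O(|v|^2)$. Each $\hat\beta_j(u)$ is an interior minimizer in (4), so the derivative of $M_n$ at $\hat\gamma$ vanishes in every bounded direction.

Let $\chi=\chi(\hat\tau)=o_p(1)$ be given by Lemma 5(iv). A dot denotes differentiation in $\tau$ in the direction $\chi$. Perturb $\hat\theta$ in the direction $\dot\theta$ and $\hat\beta_j$ in the direction $\dot\beta_j^*+e_j$. Since $[\dot\beta_j^*]=\dot\eta_j(X_j)-\dot\zeta_j$, Taylor's formula shows that the resulting derivative of $F_{\hat\gamma}$ is
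$$
F'=w_1+w_2+O(\varepsilon_*^2),\qquad w_2=(\dot V-V)+\sum_k(\dot A_k\ell_k-A_k\dot\zeta_k).
$$

Both $w_1$ and $w_2$ are uniformly $O(\varepsilon_*)$. Consider
$$
H=\nabla\rho(Y,F_{\hat\gamma})^TF'-\psi^T(w_1+w_2).
$$
It satisfies $|H|\le CB\varepsilon_*^2$ and $\mathbb EH=\mathbb E\,w^TW(w_1+w_2)+O(\varepsilon_*^3)$. Regard $(\tau,\chi)$ and the curves $(\beta_j,e_j)$ as free, subject to these bounds at a deterministic level $\bar\varepsilon$. Apply Lemma 2 to $H/\bar\varepsilon^2$ with $s=h^2$, on dyadic levels as in Lemma 7. This gives $(\mathbb E_n-\mathbb E)H=O_p(h^2\log^2n)\varepsilon_*^2$. Stationarity and (16) therefore yield

$$
0=\mathbb E_n\psi^T(w_1+w_2)+\mathbb E\,w^TW(w_1+w_2)+o_p(h^4+D^2).\tag{19}
$$

By Lemmas 5(iv) and 6(i), $\|w_2\|=o_p(D+h^2)$ and $\|w\|=O_p(D+h^2)$. To bound $\mathbb E_n\psi^Tw_2$, write $\ell_k=[\hat\beta_k-\beta_k^*]-\zeta_k$. Then
$$
\mathbb E_n\psi^T\dot A_k[\hat\beta_k-\beta_k^*]=\int\dot S_k^T(\hat\beta_k-\beta_k^*)\,du=|\chi|\,O_p(h^2)(D+h^2).
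$$
After integration over $\mathbf U$, the rest of $w_2$ is a function $g$ of $\mathbf X$ indexed by $(\tau,\chi)$, with $\|g\|_\infty\le C(D+h^2)$. Apply Lemma 6(ii) to $g/(\|g\|_\infty+h^2)$. We conclude that $w_2$ contributes $o_p(h^4+D^2)$ to (19). Now (17) gives (18).

*Step 5: the expansion.* In both cases, (14) and (18) imply $D=o_p(h^2)$. By Lemma 5(iii) and (16),

$$
\|V^{\hat\tau}\|_\infty+\max_j\|\hat\beta_j-\beta_j^{\hat\tau}\|_\infty=o_p(h^2).\tag{20}
$$

Let $\tau_n$ be a zero of $\tau\mapsto\|V^\tau\|^2$ nearest to $\hat\tau$, and put $\xi_n=\xi^{\tau_n}$. By Proposition 1(iii), $|\tau_n-\hat\tau|=O_p(n^{-c})$. Write $a_j^\tau$ for the intercept of $\beta_j^\tau$. Lemma 6(i) and (20) give, uniformly on $[0,1]$,

$$
\hat a_j-\eta_j^{\hat\tau}=a_j^{\tau_n}-\eta_{nj}+o_p(h^2)=O_p(h^2\log n).\tag{21}
$$

Expanding $G$ about $\xi^{\hat\tau}$ proves (5) with $a_j^{\tau_n}$ in place of $\tilde\eta_j^{\xi_n}$.

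Under the additional hypothesis of Theorem 2, take instead for $\xi_n$ a continuous representation within $o_p(h^2)$ of $\xi^{\hat\tau}$. By Lemma 5(ii), it equals $\xi^{\tau_n}$ with $|\tau_n-\hat\tau|=o_p(h^2)$. Then (21) still holds, and it gives (6) with the same substitution.

*Step 6: the oracles.* It remains to show that $\|\tilde\eta_j^{\xi_n}-a_j^{\tau_n}\|_\infty=o_p(h^2)$. Inequality (9) and Lemma 7 hold, with the same proofs, when $\theta=\theta^\tau$ and $[\beta_k]$ is replaced by $\eta_k^\tau(X_k)$ for $k\ne j$.

Let $\tilde\beta_j$ be the oracle's intercept and slope, and let $\tilde v$ be the error of its fit. By (9), $\sup_u\mathbb E^{j,u}|\tilde v|^2=o_p(1)$. Since $\xi_n$ approaches the compact set $\mathcal S$, the last paragraph of the proof of Lemma 4 gives $\|\tilde\beta_j-(\eta_{nj},0)\|_\infty=o_p(1)$.

Repeat the comparison of Step 2 at $\tau_n$, now with $V=0$, with $\ell_k=0$ for $k\ne j$, and without the barrier. It gives $\|\tilde\beta_j-\beta_j^{\tau_n}\|_\infty^2\le C\Delta$. As before, this implies $\varepsilon_*\le Ch^2\log^2n$ and then $\Delta=o_p(h^4)$.

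This proves Theorem 2 for both estimators. The next proof also applies to both, and so completes Theorem 4. $\square$

PROOF OF THEOREM 3. Write $\psi^i=\psi(\mathbf X^i,Y^i)$ and put
$$
\mathcal G_\xi(\mathbf x)=-n^{-3/5}\sum_{i=1}^n\sum_{j=1}^dA_j^\xi(\mathbf x)I_j(x_j)^{-1}A_j^\xi(\mathbf X^i)^T\psi^iK_{h_j}(x_j,X_j^i).
$$
For fixed $\mathbf x\in(0,1)^d$, Step 5, (13) and Lemma 6(i) give
$$
n^{2/5}\{\hat f(\mathbf x)-f(\mathbf x)\}=\mu_{\xi_n}(\mathbf x)+\mathcal G_{\xi_n}(\mathbf x)+o_p(1).
$$
In each chart, $\mu$ and $\sigma$ are continuous in $\tau$. The variable $\mathcal G$ is Lipschitz in $\tau$, with a constant whose second moment is bounded. So we may replace $\xi_n$ by $\xi_n^\circ\in\mathcal S$.

Fix $\xi$, and take interior points $\mathbf x,\mathbf x'$ with $x_j\ne x_j'$ for all $j$. Terms with different indices $j$ have covariance $O(h)$. Terms with the same index, at the two points, eventually have disjoint kernel supports. By Lyapunov's theorem, $\mathcal G_\xi(\mathbf x)$ and $\mathcal G_\xi(\mathbf x')$ are asymptotically independent centered normal variables, with variances $\sigma_\xi^2(\mathbf x)$ and $\sigma_\xi^2(\mathbf x')$. Equivalent representations have the same $\mathcal G$, $\mu$ and $\sigma$. This proves the second assertion.

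For (7), let $\varphi$ be bounded and Lipschitz with mean zero under $\Phi$. Partition $\mathcal S$ into finitely many Borel sets of small diameter, with representatives $\xi^{(m)}$. Let $E_m$ be the event that $\xi_n^\circ$ lies in the $m$th set, and put
$$
\varphi_m(\mathbf x)=\varphi\big(\mathcal G_{\xi^{(m)}}(\mathbf x)/\sigma_{\xi^{(m)}}(\mathbf x)\big).
$$
Let $s(\mathbf x)$ be the sign of $E\{1_{E_m}\varphi_m(\mathbf x)\}$. The Cauchy–Schwarz inequality and dominated convergence give
$$
\begin{aligned}
\int_{\mathcal X}|E\{1_{E_m}\varphi_m(\mathbf x)\}|\,d\mathbf x
&=E\Big\{1_{E_m}\int_{\mathcal X}s\,\varphi_m\Big\}\\
&\le\Big\{\iint_{\mathcal X^2}|E\,\varphi_m(\mathbf x)\varphi_m(\mathbf x')|\,d\mathbf x\,d\mathbf x'\Big\}^{1/2}\to0 .
\end{aligned}
$$

For each $\mathbf x\in\mathcal X$, compactness gives $\min_{\mathcal S}\sigma_\xi(\mathbf x)>0$. Hence the bounded quantity
$$
\limsup_nE\Big|\varphi(T_n(\mathbf x))-\sum_m1_{E_m}\varphi_m(\mathbf x)\Big|
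$$
tends to zero with the diameter of the partition. It follows that $\int_{\mathcal X}|E\varphi(T_n(\mathbf x))|\,d\mathbf x\to0$. Since $\Phi$ is continuous, finitely many such functions $\varphi$ control the Kolmogorov distance to any prescribed accuracy. This proves (7). $\square$

## REFERENCES

[1] BEYLKIN, G., GARCKE, J. and MOHLENKAMP, M. J. (2009). Multivariate regression and machine learning with sums of separable functions. *SIAM J. Sci. Comput.* **31** 1840–1857.

[2] BOCHNAK, J. and ŁOJASIEWICZ, S. (1971). A converse of the Kuiper–Kuo theorem. In *Proceedings of Liverpool Singularities Symposium I. Lecture Notes in Math.* **192** 254–261. Springer, Berlin.

[3] CAI, C., POOR, H. V. and CHEN, Y. (2023). Uncertainty quantification for nonconvex tensor completion: Confidence intervals, heteroscedasticity and optimality. *IEEE Trans. Inform. Theory* **69** 407–452.

[4] DEIMLING, K. (1985). *Nonlinear Functional Analysis.* Springer, Berlin.

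[5] GUNNING, R. C. and ROSSI, H. (1965). *Analytic Functions of Several Complex Variables.* Prentice-Hall, Englewood Cliffs, NJ.

[6] HIABU, M., MAMMEN, E., MARTÍNEZ-MIRANDA, M. D. and NIELSEN, J. P. (2021). Smooth backfitting of proportional hazards with multiplicative components. *J. Amer. Statist. Assoc.* **116** 1983–1993.

[7] HOROWITZ, J. L. and MAMMEN, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* **35** 2589–2619.

[8] KLEINBERG, J. and TARDOS, É. (2002). Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. *J. ACM* **49** 616–639.

[9] KRUSKAL, J. B. (1977). Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* **18** 95–138.

[10] LEE, Y. K., MAMMEN, E. and PARK, B. U. (2010). Backfitting and smooth backfitting for additive quantile models. *Ann. Statist.* **38** 2857–2883.

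[11] LEE, Y. K., MAMMEN, E. and PARK, B. U. (2012). Flexible generalized varying coefficient regression models. *Ann. Statist.* **40** 1906–1933.

[12] ŁOJASIEWICZ, S. (1965). *Ensembles semi-analytiques.* IHÉS, Bures-sur-Yvette.

[13] MAMMEN, E., LINTON, O. and NIELSEN, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

[14] MAMMEN, E. and NIELSEN, J. P. (2003). Generalised structured models. *Biometrika* **90** 551–566.

[15] STONE, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Ann. Statist.* **14** 590–606.

[16] SUZUKI, T., KANAGAWA, H., KOBAYASHI, H., SHIMIZU, N. and TAGAMI, Y. (2016). Minimax optimal alternating minimization for kernel nonparametric tensor learning. *Adv. Neural Inf. Process. Syst.* **29**.

[17] WATANABE, S. (2009). *Algebraic Geometry and Statistical Learning Theory.* Cambridge Univ. Press.

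[18] WILSON, D. B. (2000). Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). In *Monte Carlo Methods. Fields Inst. Commun.* **26**. Amer. Math. Soc., Providence, RI.

[19] YU, K., PARK, B. U. and MAMMEN, E. (2008). Smooth backfitting in generalized additive models. *Ann. Statist.* **36** 228–260.
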